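# The S-Procedure with Infinitely Many Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

We study the S-procedure for continuous quadratic data on a separable Hilbert space, with constraints valued in a Banach space $Y$. The quadratic part is assumed to be essential: none of its scalar combinations has, at the top of its spectrum, a positive isolated eigenvalue of finite multiplicity. Time-invariant systems have this property. When $Y$ has the Radon–Nikodým property or contains no copy of $\ell_1$, we prove that the S-procedure is valid for all such data under Robinson's condition if and only if $Y$ contains no copy of $\ell_2$. For inequalities indexed continuously by a compact space, it is valid for all such data under Slater's condition if and only if that space is scattered. For homogeneous S-systems defined by contractions, the Radon–Nikodým property and Slater's condition suffice.

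*Keywords:* S-lemma, hidden convexity, perturbational duality, S-system, joint numerical range, Radon–Nikodým property.

*2020 Mathematics Subject Classification:* 90C46, 90C48, 46B22, 47A12.

## 1. Introduction

Let $X$ be a real Hilbert space, $Y\neq\{0\}$ a real Banach space, $C\subset Y$ a nonempty closed convex set, and $f:X\to\mathbb R$, $G:X\to Y$ two maps. Volle and Barro [17] attach an S-procedure to every perturbation function $F$. For

$$F(x,y)=\begin{cases} f(x)&\text{if } G(x)\in y-C\\ +\infty&\text{otherwise,}\end{cases}$$

it consists in replacing the implication

$$G(x)\in -C\ \Longrightarrow\ f(x)\ge 0\tag{1}$$

by the stronger property

$$\exists\lambda\in Y'\ \text{ such that }\ f(x)+\langle\lambda,G(x)+c\rangle\ge0,\quad\forall(x,c)\in X\times C.\tag{2}$$

When $C$ is a cone, (2) says that $f+\langle\lambda,G\rangle\ge0$ for some $\lambda$ in the positive dual cone of $C$.

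**Definition 1.1.** ([17]) The $S_F$-procedure is *valid* when (1) implies (2). □

By [17], Theorem 2.2, validity amounts to a weak convexity and closedness property of the cone generated by

$$\mathcal F:=H(X)+C\times\mathbb R_+,\qquad H:=(G,f).$$

The sufficient conditions of [6] and of [17], Propositions 5.1 and 5.2, take a convexity property of this kind as a hypothesis. They combine it with Slater's condition

$$\exists a\in X\ \text{ such that }\ G(a)\in-\operatorname{int}C,\tag{3}$$

or, for finite-dimensional $Y$, with the weaker condition of Robinson type

$$\mathbb R_+\big(\operatorname{co}G(X)+C\big)=Y.\tag{4}$$

For a cone $C$, (4) is the condition $\operatorname{pos}(G(X))+C=Y$ of [17]. We ask when this hidden convexity is actually present, for nonconvex quadratic data and an infinite-dimensional space $Y$.

Much is known when $\dim Y<\infty$. One inequality is covered by the S-lemma [19]. Megretski and Treil [13] allow any finite number of time-invariant quadratic constraints. Yakubovich [20] extended their theorem to what he called S-systems, and Fradkov [7] to matrix inequalities. Matveev [12] replaced invariance by a spectral assumption, of which Definition 1.2 below is a variant; see also [10]. Countable families of time-invariant forms are considered in [9]. We show that for infinite families the answer depends on the geometry of $Y$.

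### 1.1. Notation

The norm of $X$ is $|\cdot|$, its closed unit ball is $U$, and that of $Y$ is $U_Y$. Unless otherwise stated, products of Banach spaces carry the maximum norm. Let $E$ be a real Banach space. A map $H:X\to E$ is *quadratic* if

$$H(x)=Q(x)+Lx+H(0),\qquad Q(x)=B(x,x),$$

where $B$ is symmetric bilinear, $L$ is linear, and both are continuous. It is *homogeneous* if $H=Q$. Its derivative is $H'(x)=2B(x,\cdot)+L$. We put

$$K_Q:=\overline{\operatorname{co}}\,Q(U).$$

**Definition 1.2.** The map $Q$ is *essential* if

$$\sup_{x\in U\cap M}\langle\lambda,Q(x)\rangle=\sup_{x\in U}\langle\lambda,Q(x)\rangle$$

for every $\lambda\in E'$ and every closed subspace $M\subset X$ of finite codimension. □

Equivalently, the top of the spectrum of a form $\langle\lambda,Q\rangle$ is never a positive isolated eigenvalue of finite multiplicity.

An operator is *strictly singular* if it is not bounded below on any infinite-dimensional subspace. Such operators form a linear space ([11], Section 2.c). If $E$ contains no isomorphic copy of $\ell_2$, every operator from $X$ to $E$ is strictly singular.

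A *slice* of a bounded convex set $K$ is a set $\{p\in K:\langle\lambda,p\rangle>\sup_K\lambda-\delta\}$ with $\delta>0$. Following [1], $K$ is *slicely countably determined* (SCD) if it has a sequence of slices $S_n$ such that $K\subset\overline{\operatorname{co}}\{p_n:n\ge1\}$ for every choice of points $p_n\in S_n$. A functional *strongly exposes* a closed set $K$ if the diameters of its slices tend to zero with $\delta$. We abbreviate the Radon–Nikodým property by RNP.

Three known results will be used.

**(F1)** A separable closed bounded convex subset of $E$ is SCD if $E$ has the RNP, or if $E$ contains no copy of $\ell_1$ ([1], Section 2).

**(F2)** If $E$ has the RNP, every nonempty closed bounded convex subset is the closed convex hull of its strongly exposed points, and its strongly exposing functionals are dense in $E'$ ([4], Chapter 3). Reflexive spaces and separable dual spaces have the RNP.

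**(F3)** A compact Hausdorff space $\Omega$ is *scattered* if each of its nonempty subsets has an isolated point. In that case every infinite-dimensional closed subspace of $\mathcal C(\Omega)$ contains a copy of $c_0$. Otherwise $\Omega$ maps continuously onto $[0,1]$ ([14]).

### 1.2. Main results

Theorem 2.4 proves the validity of the $S_F$-procedure under (4), with no interior point in $C$, so that equality constraints are covered. It assumes that $X$ is separable, $Q$ is essential, $K_Q$ is SCD and the derivatives of $H$ are strictly singular.

Two characterizations follow from it, together with counterexamples built on Hopf maps.

- Among the spaces $Y$ having the RNP or containing no copy of $\ell_1$, those for which (4) gives validity for all essential data are exactly the spaces without a copy of $\ell_2$ (Theorem 3.2, Corollary 3.3).
- For inequalities indexed continuously by a compact space $\Omega$, Slater's condition gives validity for all essential data, or for all time-invariant data, exactly when $\Omega$ is scattered (Theorem 3.5). For metrizable $\Omega$ this means countable.

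Theorem 4.3 extends Yakubovich's theorem to every space with the RNP, including Hilbert spaces and $L^p$ for $1<p<\infty$. It requires Slater's condition, data without linear terms, and an S-system defined by contractions. Section 5 examines the necessity of the remaining hypotheses of Theorem 2.4.

There is a parallel with Lyapunov's convexity theorem, where the RNP appears in Uhl's work [16] and the exceptional role of $\ell_2$ among the spaces $\ell_p$ in that of Kadets and Schechtman [8]. For exactly time-invariant forms, the convexity in Theorem 4.3 can also be obtained from [16] by splitting the frequency axis. Our hypotheses provide no such splitting. The correction scheme in Theorem 2.4 follows the pattern of the open mapping arguments in [15] and in the theory of dual algebras [3].

Here are two sources of essential maps.

**Example 1.3.** (S-systems) We call $Q$ a *contractive S-system* if there are linear operators $T_\nu:X\to X$, $\nu\ge1$, of norm at most one such that

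$$T_\nu x\to0\ \text{ weakly in }X,\qquad Q(T_\nu x)\to Q(x)\ \text{ weakly in }E,\qquad\forall x\in X.$$

This is the condition of [20] for each scalar form, with the added requirement $\|T_\nu\|\le1$. It holds for time-invariant forms on a closed shift-invariant space of square summable signals, the $T_\nu$ being the shifts.

Let $\Pi_M$ be the orthogonal projection onto a closed subspace $M$ of finite codimension. Then $|\Pi_MT_\nu x-T_\nu x|\to0$. By polarization,

$$B(\Pi_MT_\nu x,\Pi_MT_\nu y)\to B(x,y)\ \text{ weakly},\qquad\forall x,y\in X.\tag{5}$$

In particular $Q$ is essential. □

**Example 1.4.** Let $X=L^2(\mathbb R^d;\mathbb C)$, seen as a real space. Assume that each form $\langle\lambda,Q(u)\rangle$ is of the type

$$\int a(x)|u(x)|^2dx+\int b(\xi/|\xi|)\,|\hat u(\xi)|^2d\xi,$$

where $a$ is bounded and measurable, $b$ is continuous and $\hat u$ is the unitary Fourier transform. On the unit sphere this form is at most $\operatorname{ess\,sup}a+\max b$. That bound is approached by the weakly null sequences $e^{in\xi_0\cdot x}\varphi(x)$, where $\xi_0$ maximizes $b$ and $\varphi$ is supported where $a$ is nearly maximal. Hence $Q$ is essential, although no invariance has been assumed. □

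## 2. $S_F$-procedure via slices

In this section $X$ is separable. For a quadratic map $H:X\to E$ we consider the hypotheses

**(H1)** $Q$ is essential;

**(H2)** $K_Q$ is SCD;

**(H3)** $H'(x)$ is strictly singular for every $x\in X$.

Under (H3) the operators $B(x,\cdot)=\frac12(H'(x)-H'(0))$ are strictly singular as well.

**Lemma 2.1.** *Assume (H1), and let $S$ be a slice of $K_Q$ with $0\notin S$. There is an infinite-dimensional closed subspace $V\subset X$ such that $Q(v)\in S$ for every unit vector $v\in V$.*

**Proof.** Let $S$ be defined by $\lambda$ and $\delta$, and put $m=\sup_U\langle\lambda,Q\rangle$. Since $0\notin S$, we have $m-\delta\ge0$. Fix $\theta\in\,]m-\delta,m[$.

Suppose that $v_1,\dots,v_{k-1}$ have been chosen. The vectors orthogonal to them, both for the scalar product and for the form $\langle\lambda,B(\cdot,\cdot)\rangle$, constitute a closed subspace of finite codimension. By (H1) and $\theta>0$, it contains a unit vector $v_k$ with $\langle\lambda,Q(v_k)\rangle\ge\theta$. On the closed span $V$ of the $v_k$ we then have $\langle\lambda,Q(v)\rangle\ge\theta|v|^2$. □

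The next proposition replaces a convex combination of values of $H$ by a single value, taken at a controlled distance from the barycenter.

**Proposition 2.2.** *Assume (H1)–(H3). Let $\bar x=\sum_jt_jx_j$ be a finite convex combination in $X$ and $s=\sum_jt_j|x_j-\bar x|^2$. For every $\varepsilon>0$ there is $x\in X$ such that*

$$|x-\bar x|^2\le s,\qquad\Big\|H(x)-\sum_jt_jH(x_j)\Big\|\le\varepsilon .$$

*In particular $\overline{H(X)}$ is convex.*

**Proof.** Expanding $H$ at $\bar x$ gives

$$\sum_jt_jH(x_j)=H(\bar x)+\sum_jt_jQ(x_j-\bar x)=H(\bar x)+sp\quad\text{for some }p\in K_Q .$$

Let $(S_n)$ be the slices given by (H2), and let $\eta>0$. We choose inductively pairwise orthogonal vectors $v_n\in U$ with

$$Q(v_n)\in S_n,\qquad\|H'(\bar x)v_n\|\le2^{-n}\eta,\qquad\|B(v_k,v_n)\|\le4^{-n}\eta\quad(k<n).$$

If $0\in S_n$, take $v_n=0$. Otherwise let $V$ be given by Lemma 2.1. The operator

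$$v\mapsto\big(H'(\bar x)v,\ B(v_1,v),\dots,B(v_{n-1},v)\big)\in E^n$$

is a finite sum of strictly singular operators. It is therefore not bounded below on $V\cap\{v_1,\dots,v_{n-1}\}^\perp$, and this subspace contains a suitable unit vector $v_n$.

By (H2), some finite convex combination $\sum_n\alpha_nQ(v_n)$ is within $\eta$ of $p$. Put $z=\sum_n\sqrt{s\alpha_n}\,v_n$. Then

$$|z|^2\le s,\qquad\|H'(\bar x)z\|\le\sqrt s\,\eta,\qquad\Big\|Q(z)-s\sum_n\alpha_nQ(v_n)\Big\|\le2s\eta .$$

Hence $\|H(\bar x+z)-H(\bar x)-sp\|\le(\sqrt s+3s)\eta$. Take $x=\bar x+z$ with $\eta$ small. □

From now on $E=Y\times\mathbb R$ and $H=(G,f)$. The following separation lemma is standard and holds for any map $H$.

**Lemma 2.3.** *Assume that $\overline{H(X)}$ is convex.*

*(a) If $\overline{\mathcal F}$ contains a set $\rho U_Y\times\{R\}$ with $\rho>0$, and contains no point $(0_Y,r)$ with $r<0$, then (2) holds.*

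*(b) If (3) holds, the $S_F$-procedure is valid.*

**Proof.** (a) The set $\overline{\mathcal F}$ is convex, and $R\ge0$. Its interior contains $(0_Y,R+1)$ but not $(0_Y,0)$. So there is a nonzero $(\mu,\sigma)\in Y'\times\mathbb R$ which is nonnegative on $\overline{\mathcal F}$. It is positive at interior points, whence $\sigma>0$. Then $\lambda=\mu/\sigma$ satisfies (2).

(b) Assume (1). Put $c_0=-G(a)$ and choose $\rho>0$ with $c_0+\rho U_Y\subset C$. Then $\rho U_Y\times\{f(a)\}\subset\mathcal F$. By (a), it suffices to exclude points $(0_Y,r)\in\overline{\mathcal F}$ with $r<0$.

Given such a point, fix $t\in\,]0,1[$ with $(1-t)r+tf(a)<0$. For $\varepsilon>0$ choose $x\in X$ and $c\in C$ with $\|G(x)+c\|<\varepsilon$ and $f(x)<r+\varepsilon$. Then choose $x'$ with $H(x')$ within $\varepsilon$ of $(1-t)H(x)+tH(a)$. The vector $v=G(x')+(1-t)c+tc_0$ has norm at most $2\varepsilon$. For small $\varepsilon$ we obtain

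$$-G(x')=(1-t)c+t(c_0-v/t)\in C\qquad\text{and}\qquad f(x')<0,$$

contrary to (1). □

Without an interior point, convexity of the closure only yields approximately feasible points. The distance estimate of Proposition 2.2 allows us to make them exactly feasible.

**Theorem 2.4.** *Let $X$ be separable and let $H=(G,f)$ be a quadratic map satisfying (H1)–(H3). If (4) holds, the $S_F$-procedure is valid. Moreover the constraint $G(x)\in-C$ is feasible, and*

$$\inf_{G(x)\in-C}f(x)=\max_{\lambda\in Y'}\ \inf_{(x,c)\in X\times C}\big\{f(x)+\langle\lambda,G(x)+c\rangle\big\}.\tag{6}$$

**Proof.** The convex sets $D_n=\operatorname{co}G(nU)+C$ increase to $D=\operatorname{co}G(X)+C$. By (4) and convexity, $0_Y\in D$, and $Y$ is the union of the sets $kD_n$ for integers $k,n\ge1$. By Baire's theorem some $\overline{D_n}$ has an interior point $y_0$. Since $-y_0$ belongs to some $kD_{n'}$, there are $N$ and $\rho>0$ such that

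$$\rho U_Y\subset\overline{D_N}.\tag{7}$$

Let $R\ge0$ be an upper bound of $f$ on $NU$. By Proposition 2.2, $\overline{H(X)}$ and $\overline{\mathcal F}$ are convex, so $\rho U_Y\times\{R\}\subset\overline{\mathcal F}$.

We claim that if $(0_Y,r)\in\overline{\mathcal F}$ with $r<0$, then some feasible point has $f<0$. Put $t_k=\tau4^{-k}$, where $\tau\in\,]0,1[$ is so small that

$$(R+1-r/2)\sum_{k\ge0}t_k\le-r/4 .$$

We construct $x_k\in X$ and $c_k\in C$ such that $e_k:=G(x_k)+c_k$ satisfies $\|e_k\|\le\rho t_k$. For $k=0$ this can be done with $f(x_0)\le r/2$.

Assume that $x_k,c_k$ are given. The vector $-(1-t_k)e_k/t_k$ belongs to $\rho U_Y$. By (7) it can be approximated as closely as we wish by $\sum_js_jG(w_j)+c$, with convex weights $s_j$, $|w_j|\le N$ and $c\in C$. Put $c_{k+1}=(1-t_k)c_k+t_kc$. Apply Proposition 2.2 to the point $x_k$ with weight $1-t_k$ and the points $w_j$ with weights $t_ks_j$.

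With $a_k=|x_k|+N$, the barycenter is within $t_ka_k$ of $x_k$. The number $s$ is at most the second moment about $x_k$, hence at most $t_ka_k^2$. Taking both approximations accurate enough, we get $x_{k+1}$ with

$$\|e_{k+1}\|\le\rho t_{k+1},\qquad|x_{k+1}-x_k|\le2\sqrt{t_k}\,a_k,\qquad f(x_{k+1})\le(1-t_k)f(x_k)+t_k(R+1).$$

Since $a_{k+1}\le(1+2\sqrt{t_k})a_k$ and $\sum\sqrt{t_k}<\infty$, the $a_k$ are bounded and $(x_k)$ converges to some $x^*$. Then $c_k=e_k-G(x_k)\to-G(x^*)$, and $x^*$ is feasible because $C$ is closed. By induction,

$$f(x_k)\le r/2+(R+1-r/2)\sum_{j<k}t_j\le r/4 ,$$

so $f(x^*)<0$. This proves the claim.

The claim and Lemma 2.3(a) give validity. Adding a constant to $f$ does not affect the hypotheses. The claim applied to $f-R-1$ gives feasibility. Let $\alpha$ be the left side of (6). If $\alpha$ is finite, validity for $f-\alpha$ and weak duality give (6). If $\alpha=-\infty$, weak duality suffices. □

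**Corollary 2.5.** *Let $X$ be separable and let $Q:X\to Y$ be a homogeneous quadratic map satisfying (H1)–(H3). If $\operatorname{co}Q(X)=Y$, then $Q$ is onto.*

**Proof.** For $y\in Y$, apply Theorem 2.4 with $G=Q-y$, $f=0$ and $C=\{0_Y\}$. □

## 3. The $S_F$-procedure and the space $Y$

Both counterexamples of this section have the following form.

**Lemma 3.1.** *Let $X_0,X_1$ be nonzero Hilbert spaces, $Z$ a Banach space and $P:X_0\to Z$ a homogeneous quadratic map. Assume that $\|P(x)\|\ge|x|^2$ for all $x$, and that $P(x_+)+P(x_-)=0$ for some nonzero $x_+,x_-$. On $X=X_0\oplus X_1$ define*

$$G(x,w)=-\big(P(x),|w|^2\big),\qquad f(x,w)=|w|^2-|x|^2,$$

*and let $C=\{(z,s)\in Z\times\mathbb R:\|z\|\le s\}$. Then (1) and (3) hold, but (2) fails.*

**Proof.** The constraint reads $\|P(x)\|\le|w|^2$. It implies $f\ge0$, and it is strict at $(0,w)$ for $w\ne0$. The values of $G$ at $(x_+,0)$ and $(x_-,0)$ have sum zero, while those of $f$ have a negative sum. So no function $f+\langle\lambda,G\rangle$ is nonnegative. □

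**Theorem 3.2.** *For a Banach space $Y$, the following statements are equivalent.*

*(i) $Y$ contains no isomorphic copy of $\ell_2$.*

*(ii) The $S_F$-procedure is valid whenever $X$ is separable, $H=(G,f)$ is quadratic and satisfies (H1) and (H2), and (4) holds.*

*(iii) Statement (ii) holds for homogeneous maps $H$ and cones $C$ satisfying (3).*

**Proof.** Under (i), $Y\times\mathbb R$ contains no copy of $\ell_2$. So (H3) is automatic, and Theorem 2.4 gives (ii). Clearly (ii) implies (iii). We assume that (i) fails and disprove (iii).

Let $W$ be the real Hilbert space with an orthonormal basis $(e_I)$ indexed by the finite subsets of $\mathbb N$. Put

$$\gamma_ke_I=(-1)^{\#\{i\in I:\ i<k\}}\,e_{I\triangle\{k\}} .$$

The $\gamma_k$ are symmetric involutions and they anticommute. Thus $\gamma(u)=\sum_ku_k\gamma_k$ extends by continuity to all $u\in\ell_2$, and

$$\gamma(u)^2=|u|^2\,\mathrm{Id},\qquad|\gamma(u)v|=|u|\,|v| .$$

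This classical Clifford multiplication also underlies the infinite-dimensional one-sided division algebras of [5]. Its Hopf map is

$$P_0(u,v)=\big(2\gamma(u)v,\ |u|^2-|v|^2\big),$$

from $X_0=\ell_2\oplus W$ to the Hilbert space $Z_0=W\oplus\mathbb R$. It satisfies $|P_0(x)|=|x|^2$, and $P_0(u,0)+P_0(0,v)=0$ for unit vectors $u,v$.

Every unit vector $(\xi,s)\in Z_0$ is the value of $P_0$ on the whole unit sphere of an infinite-dimensional subspace. For $s=1$ take $\ell_2\oplus\{0\}$, and for $s=-1$ take $\{0\}\oplus W$. For $|s|<1$ take the range of the linear isometry

$$u\mapsto\Big(\sqrt{\tfrac{1+s}2}\;u,\ \sqrt{\tfrac{1-s}2}\;\gamma(u)\,\xi/|\xi|\Big).$$

Write $Y=Z\oplus\mathbb R$, where $Z$ is a closed hyperplane. Since $Z$ still contains a copy of $\ell_2$, there is a bounded operator $J:Z_0\to Z$ with $\|Jz\|\ge|z|$. Apply Lemma 3.1 with $P=JP_0$ and $X_1=\ell_2$. The resulting homogeneous map $H$ takes its values in a separable reflexive subspace, so (H2) holds by (F1).

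Each scalar combination of $H$ has the form

$$\langle z,P_0(x)\rangle+\alpha|x|^2+\beta|w|^2,\qquad z\in Z_0 .$$

Its maximum on $U$ is $\max\{0,|z|+\alpha,\beta\}$. When positive, this maximum is attained on the unit sphere of an infinite-dimensional subspace, and that sphere meets every subspace of finite codimension. Hence (H1) holds, and (iii) fails. □

By (F1), hypothesis (H2) disappears for two large classes of spaces.

**Corollary 3.3.** *Assume that $Y$ has the RNP or contains no copy of $\ell_1$. The following statements are equivalent.*

*(i) $Y$ contains no copy of $\ell_2$.*

*(ii) The $S_F$-procedure is valid under (4) for every quadratic map $H$ on a separable Hilbert space whose quadratic part is essential.*

Thus (ii) holds for $c_0$ and for $\ell_p$ with $1\le p<\infty$, $p\ne2$. By Theorem 3.2 it fails for $\ell_2$ and for every $L^p(0,1)$.

The second counterexample is time-invariant.

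**Example 3.4.** Let $\mathbb T$ be the unit circle. Take $X_0=L^2(\mathbb T;\mathbb C^2)$ and $X_1=L^2(\mathbb T;\mathbb C)$, seen as real spaces, and $Z=L^1(\mathbb T;\mathbb C\oplus\mathbb R)$, with the Euclidean norm on $\mathbb C\oplus\mathbb R$. Put

$$P(a,b)=\big(2a\bar b,\ |a|^2-|b|^2\big),$$

the operations being pointwise. Then $\|P(x)\|=|x|^2$ and $P(1,0)+P(0,1)=0$, so Lemma 3.1 applies. Fourier series identify $X_0\oplus X_1$ with $\ell_2(\mathbb Z;\mathbb R^6)$. The shift becomes multiplication by $e^{i\theta}$, which leaves $G$ and $f$ unchanged. □

We turn to semi-infinite systems $g_\omega(x)\le0$, $\omega\in\Omega$. Here $Y=\mathcal C(\Omega)$, $C$ is its positive cone and $G(x)=(g_\omega(x))_{\omega\in\Omega}$. Condition (3) means that $g_\omega(a)<0$ for all $\omega$. Property (2) means that $f+\int g_\omega\,d\lambda(\omega)\ge0$ for some positive Radon measure $\lambda$.

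**Theorem 3.5.** *Let $\Omega$ be a nonempty compact Hausdorff space, $Y=\mathcal C(\Omega)$ and $C$ its positive cone. The following statements are equivalent.*

*(i) $\Omega$ is scattered.*

*(ii) The $S_F$-procedure is valid under (3) for every quadratic map $H$ on a separable Hilbert space whose quadratic part is essential.*

*(iii) It is valid under (3) for every shift-invariant homogeneous quadratic map $H$ on $\ell_2(\mathbb Z;\mathbb R^6)$.*

**Proof.** Under (i), $\mathcal C(\Omega)$ contains neither $\ell_1$ nor $\ell_2$, by (F3). Corollary 3.3 then gives (ii). Example 1.3 shows that (ii) implies (iii).

Assume that (i) fails, and take $Z,P,f$ from Example 3.4. With its weak\* topology, the unit ball of $Z'$ is compact, metrizable, connected and locally connected. By the Hahn–Mazurkiewicz theorem it is a continuous image of $[0,1]$. By (F3) there is therefore a weak\*-continuous map $\varphi$ from $\Omega$ onto this ball. Put

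$$g_\omega(x,w)=\langle\varphi(\omega),P(x)\rangle-|w|^2 .$$

This defines a shift-invariant homogeneous quadratic map into $\mathcal C(\Omega)$. Its constraints amount to $\|P(x)\|\le|w|^2$, and $g_\omega(0,w)=-|w|^2$, so (1) and (3) hold. Since $g_\omega(x_+,0)+g_\omega(x_-,0)=0$ for all $\omega$, property (2) fails as in Lemma 3.1. □

**Remark 3.6.** Theorem 3.5 covers any sequence of continuous time-invariant quadratic forms that converges at every point of $X$, once its limit is added to the constraints. Countability without compactness is not enough. Indeed, replace $\varphi(\Omega)$ above by a countable weak\*-dense subset of the ball. This gives a bounded sequence of shift-invariant forms for which, with $Y=\ell_\infty$, (1) and (3) hold and (2) fails.

## 4. The $S_F$-procedure for S-systems

We now show that the obstruction created by $\ell_2$ disappears for contractive S-systems. In this section $E$ has the RNP and $Q:X\to E$ is a contractive S-system. The space $X$ need not be separable.

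Strict singularity is no longer available to make the cross terms $B(x,y)$ small. We control them by exposing whole matrices of cross terms, after complexification.

Let $X_{\mathbb C}=X\oplus iX$, with closed unit ball $U_{\mathbb C}$. Let $E_{\mathbb C}=E\oplus iE$, with the norm $\|e\|=\sup_{|\zeta|=1}\|\operatorname{Re}(\zeta e)\|$. Extend $B$ complex bilinearly and put $h(x,y)=B(x,\bar y)$. Then

$$h(a+ib,a+ib)=Q(a)+Q(b)\quad(a,b\in X),\qquad h(\bar x,\bar y)=\overline{h(x,y)} .$$

For $u\in U_{\mathbb C}^n$, let $\mathbf h(u)=(h(u_j,u_k))_{j,k}$. This matrix lies in $E_{\mathbb C}^{n\times n}$, which we regard as a real Banach space. It has the RNP. A *cap* of $U_{\mathbb C}^n$ is a set

$$\Big\{u\in U_{\mathbb C}^n:\ \langle\Lambda,\mathbf h(u)\rangle>\sup_{U_{\mathbb C}^n}\langle\Lambda,\mathbf h\rangle-\eta\Big\},$$

where $\Lambda$ is a continuous real linear functional and $\eta>0$.

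The *parts* of a tuple are the real and imaginary parts of its entries. Given a finite set $\Gamma\subset E'$, two tuples are *$\Gamma$-orthogonal* if

$$a\perp b\qquad\text{and}\qquad\langle\lambda,B(a,b)\rangle=0,\quad\forall\lambda\in\Gamma,$$

for every part $a$ of the first and every part $b$ of the second. This relation is preserved when either tuple is conjugated or replaced by a subtuple.

**Lemma 4.1.** *Let $\mathcal S$ be a cap of $U_{\mathbb C}^n$.*

*(a) For every finite set $\Gamma$ and every $r$, there are pairwise $\Gamma$-orthogonal tuples $v^1,\dots,v^r\in\mathcal S$.*

*(b) For every $\varepsilon>0$ there are a cap $\mathcal S'\subset\mathcal S$ and a finite set $\Gamma$ such that $\|h(u_j,v_k)\|\le\varepsilon$ for all $j,k$, whenever $u,v\in\mathcal S'$ are $\Gamma$-orthogonal.*

**Proof.** (a) A tuple is $\Gamma$-orthogonal to finitely many given tuples as soon as its parts lie in a certain closed subspace $M\subset X$ of finite codimension. Fix $u\in\mathcal S$ and apply the contraction $\Pi_MT_\nu$ to all its parts. By (5), the resulting tuple belongs to $\mathcal S$ for large $\nu$. We conclude by induction on $r$.

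(b) Let $\mathcal S$ be defined by $\Lambda,\eta$, and put $K_n=\overline{\operatorname{co}}\,\mathbf h(U_{\mathbb C}^n)$. By (F2) there is a functional $\Lambda'$ strongly exposing $K_n$, with $|\Lambda'-\Lambda|\le\eta/4$ on $K_n$. Choose $\eta'\in\,]0,\eta/4]$ such that the slice $S'$ of $K_n$ defined by $\Lambda',\eta'$ has diameter at most $\varepsilon/2$. The corresponding cap $\mathcal S'$ is contained in $\mathcal S$. Let $\Gamma\subset E'$ consist of the $2n^2$ components of $\Lambda'$.

Let $u,v\in\mathcal S'$ be $\Gamma$-orthogonal, and let $|\zeta|=1$. Then $w=(u+\zeta v)/\sqrt2$ belongs to $U_{\mathbb C}^n$, and

$$\mathbf h(w)=\tfrac12\big(\mathbf h(u)+\mathbf h(v)\big)+\tfrac12\big(\bar\zeta h(u_j,v_k)+\zeta h(v_j,u_k)\big)_{j,k}.$$

The first term lies in $S'$, and $\Lambda'$ vanishes on the second. So $\mathbf h(w)\in S'$, and therefore

$$\|h(u_j,v_k)+\zeta^2h(v_j,u_k)\|\le\varepsilon .$$

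Averaging over $\zeta=1$ and $\zeta=i$ gives the result. □

To return to real vectors we must control both $h(x,y)$ and $h(x,\bar y)$. This is done by repeated doubling.

**Lemma 4.2.** *Let $\mathcal S$ be a cap of $U_{\mathbb C}^r$ which is invariant under conjugation, and let $\varepsilon>0$. For every $m\ge0$ there are a cap $\mathcal S_m$ of $U_{\mathbb C}^{2^mr}$ and a finite set $\Gamma_m$ with the following properties, each tuple being cut into $2^m$ consecutive blocks of length $r$.*

*(a) Every block of every tuple of $\mathcal S_m$ belongs to $\mathcal S$.*

*(b) Let $u,v\in\mathcal S_m$ be $\Gamma_m$-orthogonal, $x$ an entry of $u$ and $y$ an entry of $v$. Then $\|h(x,y)\|\le\varepsilon$. If $x$ and $y$ lie in blocks with different indices, then also $\|h(x,\bar y)\|\le\varepsilon$.*

**Proof.** For $m=0$ this is Lemma 4.1(b). Suppose that $\mathcal S_m$ is defined by $\Lambda,\eta$. On tuples $(u,w)$ of double length, the function

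$$\langle\Lambda,\mathbf h(u)\rangle+\langle\Lambda,\mathbf h(\bar w)\rangle$$

is a real linear functional of $\mathbf h(u,w)$. Together with $\eta$ it defines a cap, on which $u\in\mathcal S_m$ and $\bar w\in\mathcal S_m$. Apply Lemma 4.1(b) to this cap to obtain $\mathcal S_{m+1}$ and $\Gamma$, and put $\Gamma_{m+1}=\Gamma\cup\Gamma_m$. Then (a) and the first assertion of (b) hold.

For the second assertion, let $(u,w),(u',w')\in\mathcal S_{m+1}$ be $\Gamma_{m+1}$-orthogonal. Let $x$ be an entry of the first tuple and $y$ an entry of the second, in blocks with different indices. Recall that $\|h(x,\bar y)\|=\|h(\bar x,y)\|$.

If $x,y$ lie in $u,u'$ or in $w,w'$, apply the second assertion at level $m$ to the pair $u,u'$ or to the pair $\bar w,\bar w'$. If they lie in $u,w'$ or in $w,u'$, apply the first assertion at level $m$ to the pair $u,\bar w'$ or to the pair $\bar w,u'$. □

**Theorem 4.3.** *Let $Y$ have the RNP, and let $H=(G,f)=Q+H(0)$, where $Q:X\to Y\times\mathbb R$ is a contractive S-system. Then $\overline{Q(U)}$ and $\overline{H(X)}$ are convex. If (3) holds, the $S_F$-procedure is valid and (6) holds.*

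**Proof.** Let $p_1,\dots,p_r$ be points of $K_Q$ strongly exposed by $\lambda_1,\dots,\lambda_r$, and let $t_1,\dots,t_r$ be convex weights. By (F2), the equality $\overline{Q(U)}=K_Q$ will follow if we approximate $\sum_jt_jp_j$ by points of $Q(U)$.

Fix $\varepsilon>0$ and put $\mu_j=\langle\lambda_j,p_j\rangle$. Choose $\delta>0$ such that, for every $j$,

$$p\in K_Q,\quad\langle\lambda_j,p\rangle>\mu_j-\delta\ \Longrightarrow\ \|p-p_j\|\le\varepsilon .\tag{8}$$

Since $h(x,x)\in K_Q$ for $x\in U_{\mathbb C}$, the set

$$\mathcal S=\Big\{u\in U_{\mathbb C}^r:\ \sum_j\langle\lambda_j,h(u_j,u_j)\rangle>\sum_j\mu_j-\delta\Big\}$$

is a cap. It is invariant under conjugation, and its elements satisfy $\langle\lambda_j,h(u_j,u_j)\rangle>\mu_j-\delta$ for every $j$.

Apply Lemma 4.2 with $2^m\ge r$. By Lemma 4.1(a), choose pairwise $\Gamma_m$-orthogonal tuples $v^1,\dots,v^r\in\mathcal S_m$. Let $x_j$ be the $j$-th entry of the $j$-th block of $v^j$. Then

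$$\langle\lambda_j,h(x_j,x_j)\rangle>\mu_j-\delta,\qquad\|h(x_j,x_k)\|\le\varepsilon,\qquad\|h(x_j,\bar x_k)\|\le\varepsilon\quad(j\ne k).$$

The quantity $|\operatorname{Re}(\zeta x_j)|^2-|\operatorname{Im}(\zeta x_j)|^2$ changes sign when $\zeta$ is replaced by $i\zeta$, so it vanishes for some $\zeta$ of modulus one. The vectors $\sqrt2\operatorname{Re}(\zeta x_j)$ and $\sqrt2\operatorname{Im}(\zeta x_j)$ then belong to $U$, and the mean of their images under $Q$ is $h(x_j,x_j)$. Hence there is $\zeta_j$ of modulus one such that

$$z_j:=\sqrt2\operatorname{Re}(\zeta_jx_j)\in U,\qquad\langle\lambda_j,Q(z_j)\rangle>\mu_j-\delta .$$

By (8), $\|Q(z_j)-p_j\|\le\varepsilon$. The $z_j$ are pairwise orthogonal, and for $j\ne k$ the vector

$$B(z_j,z_k)=\operatorname{Re}\big(\zeta_j\bar\zeta_k\,h(x_j,x_k)+\zeta_j\zeta_k\,h(x_j,\bar x_k)\big)$$

has norm at most $2\varepsilon$. Thus $z=\sum_j\sqrt{t_j}\,z_j$ belongs to $U$, and

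$$\Big\|Q(z)-\sum_jt_jp_j\Big\|\le(1+2r)\varepsilon .$$

As $r$ does not depend on $\varepsilon$, we obtain $\overline{Q(U)}=K_Q$. It follows that $\overline{H(X)}=H(0)+\overline{\mathbb R_+K_Q}$ is convex. Lemma 2.3(b) gives validity, and (6) follows as in Theorem 2.4. □

**Remark 4.4.** In Theorem 4.3 the RNP cannot be omitted, by Example 3.4. The S-system cannot be replaced by an essential map, by Theorem 3.2. Arbitrary linear terms cannot be allowed either: take $X=Y=\ell_2$, $G(x)=x$, $C=U_Y$ and $f(x)=1-|x|^2$.

## 5. Necessity of the hypotheses

The proof of Theorem 3.2 shows that (H3) cannot be removed from Theorem 2.4. We now examine (H1) and (H2).

**Lemma 5.1.** *Let $G:X\to Y$ be a map such that $\overline{G(X)}$ is not convex. There are a closed convex set $C$ satisfying (3) and a function $f=\langle\mu,G\rangle+r$, with $(\mu,r)\in Y'\times\mathbb R$, for which the $S_F$-procedure is not valid.*

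**Proof.** Some $y_0\in\operatorname{co}G(X)$ is at a distance $d>0$ from $G(X)$. Fix $a\in X$, and choose $\mu\in Y'$ with $\langle\mu,G(a)-y_0\rangle=\|G(a)-y_0\|$. Put

$$-C=\{y:\ \|y-y_0\|\le2\langle\mu,y-y_0\rangle\},\qquad f=\langle\mu,G-y_0\rangle-d/2 .$$

Then (1) and (3) hold. If (2) held, we could take $c=-y_0$ and average over a convex combination representing $y_0$. This would give $-d/2\ge0$. □

When one combination of the forms is the square of the norm, (H1) is exactly what is needed for validity to be stable under linear perturbations. It plays the role of the multiplicity conditions of [2], [18].

**Proposition 5.2.** *Let $X$ be separable, $Y$ infinite-dimensional, and $Q:X\to Y$ a homogeneous quadratic map satisfying (H2) and (H3). Assume that $\langle\lambda_0,Q(x)\rangle=|x|^2$ for some $\lambda_0\in Y'$ and all $x$. The following statements are equivalent.*

*(i) $Q$ is essential.*

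*(ii) The $S_F$-procedure is valid under (3) whenever $G=Q+L$ with $L$ of finite rank and $f=\langle\mu,G\rangle+r$ with $(\mu,r)\in Y'\times\mathbb R$.*

*(iii) $\overline{(Q+L)(X)}$ is convex for every continuous linear map $L$ of finite rank.*

**Proof.** Under (i), the map $(G,f)$ in (ii) inherits (H1)–(H3) through the embedding $y\mapsto(y,\langle\mu,y\rangle)$. So Theorem 2.4 gives (ii). Lemma 5.1 shows that (ii) implies (iii).

Assume that (i) fails for some $\lambda$ and $M$. Then $m=\sup_U\langle\lambda,Q\rangle$ is positive. Put $\mu=m\lambda_0-\lambda$. The form $\langle\mu,Q\rangle$ is nonnegative, has infimum zero on the unit sphere, and is coercive on $M$. By the spectral theorem, its kernel $N$ is nonzero and finite-dimensional, and

$$\langle\mu,Q(x)\rangle\ge\kappa\operatorname{dist}(x,N)^2\qquad\text{for some }\kappa>0 .$$

Since $Y$ is infinite-dimensional, there is an injective linear map $L_0:N\to\ker\mu$ whose range meets $\operatorname{span}Q(N)$ only at $0$. Put $G=Q+L_0\Pi_N$. For a unit vector $e\in N$, the point $Q(e)$ is the midpoint of $G(e)$ and $G(-e)$.

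Suppose that $G(x_n)\to Q(e)$. Applying $\lambda_0$ shows that $(x_n)$ is bounded, and applying $\mu$ shows that $\operatorname{dist}(x_n,N)\to0$. A subsequence therefore converges to some $x\in N$ with $Q(x)+L_0x=Q(e)$. The choice of $L_0$ forces $x=0$. Then $Q(e)=0$, contrary to $\langle\lambda_0,Q(e)\rangle=1$. So (iii) fails. □

**Example 5.3.** Hypothesis (H2) cannot be removed from Theorem 2.4, even if all derivatives are compact. Give the real symmetric matrices of size $2^k$ the norm $2^{-k}\operatorname{tr}|A|$. The maps $A\mapsto A\otimes I_2$ are isometric embeddings. Let $Y$ be the completion of the union of these spaces. On the Hilbert sum $X=\bigoplus_{k\ge2}\mathbb R^{2^k}$ put

$$Q(x)=\sum_{k\ge2}2^kx_kx_k^T .$$

The operator $B(x,\cdot)$ has finite rank when $x$ is finitely supported, so it is compact for every $x$.

The value of $Q$ at a unit vector $v$ of the $k$-th summand is the mean of its values at $v\otimes e_1$ and $v\otimes e_2$ in the next summand. So the maximum of $\langle\lambda,Q\rangle$ on the unit sphere of the $k$-th summand is nondecreasing in $k$. The supremum on $U$ is thus approached along a weakly null sequence in $U$, and $Q$ is essential.

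The identity matrix $I$ belongs to $\operatorname{co}Q(X)$. If $x$ is supported in the summands $k\le l$, then $Q(x)$ is a matrix of size $2^l$ and of rank at most $\sum_{k=2}^l2^{l-k}\le2^{l-1}$. Hence $\|I-Q(x)\|\ge1/2$, and by continuity this holds for all $x$. So $\overline{Q(X)}$ is not convex, and Lemma 5.1 applies. □

**Remark 5.4.** Two questions are left open. We do not know whether Corollary 3.3 extends to all Banach spaces. Nor have we determined all the spaces $Y$ for which the validity assertion of Theorem 4.3 holds. They include the spaces with the RNP and, by Corollary 3.3, some without it, such as $c_0$.

## References

[1] A. Avilés, V. Kadets, M. Martín, J. Merí, V. Shepelska: *Slicely countably determined Banach spaces*, Trans. Amer. Math. Soc. 362 (2010) 4871–4900.

[2] A. Beck: *Quadratic matrix programming*, SIAM J. Optim. 17 (2007) 1224–1238.

[3] H. Bercovici, C. Foias, C. Pearcy: *Dual Algebras with Applications to Invariant Subspaces and Dilation Theory*, CBMS Regional Conference Series in Mathematics 56, American Mathematical Society, Providence (1985).

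[4] R. D. Bourgin: *Geometric Aspects of Convex Sets with the Radon–Nikodým Property*, Lecture Notes in Mathematics 993, Springer, Berlin (1983).

[5] J. A. Cuenca: *On one-sided division infinite-dimensional normed real algebras*, Publ. Mat. 36 (1992) 485–488.

[6] M. De Lara, J.-B. Hiriart-Urruty: *A fresh geometrical look at the general S-procedure*, Optim. Letters 16/4 (2022) 1129–1135.

[7] A. L. Fradkov: *Conic S-procedure and constrained dissipativity*, arXiv:math/0509718 (2005).

[8] V. Kadets, G. Schechtman: *The Lyapunov theorem for $\ell_p$-valued measures*, St. Petersburg Math. J. 4 (1993) 961–966.

[9] S. Z. Khong, L. Su: *On the necessity and sufficiency of the Zames–Falb multipliers for bounded operators*, arXiv:2009.13571 (2020).

[10] C.-K. Li, Y.-T. Poon: *The joint essential numerical range of operators: convexity and related results*, Studia Math. 194 (2009) 91–104.

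[11] J. Lindenstrauss, L. Tzafriri: *Classical Banach Spaces I*, Springer, Berlin (1977).

[12] A. S. Matveev: *Spectral approach to duality in nonconvex global optimization*, SIAM J. Control Optim. 36 (1998) 336–378.

[13] A. Megretski, S. Treil: *Power distribution inequalities in optimization and robustness of uncertain systems*, J. Math. Systems Estim. Control 3 (1993) 301–319.

[14] A. Pełczyński, Z. Semadeni: *Spaces of continuous functions (III)*, Studia Math. 18 (1959) 211–222.

[15] S. M. Robinson: *Regularity and stability for convex multivalued functions*, Math. Oper. Res. 1 (1976) 130–143.

[16] J. J. Uhl: *The range of a vector-valued measure*, Proc. Amer. Math. Soc. 23 (1969) 158–163.

[17] M. Volle, M. Barro: *General formulation of the S-procedure*, J. Convex Analysis 31/4 (2024) 1289–1304.

[18] A. L. Wang, F. Kılınç-Karzan: *On the tightness of SDP relaxations of QCQPs*, Math. Program. 193 (2022) 33–73.

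[19] V. A. Yakubovich: *The S-procedure in nonlinear control theory* (in Russian), Vestnik Leningrad Univ. 1 (1971) 62–77.

[20] V. A. Yakubovich: *Nonconvex optimization problem: the infinite-horizon linear-quadratic control problem with quadratic constraints*, Systems Control Letters 19 (1992) 13–22.
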